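# A Short Convergence Proof for Asynchronous-Parallel Proximal Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li et al. base the parallel training of lifted proximal operator machines on a convergence theorem for asynchronous proximal block coordinate descent. For a block multi-convex objective with $L$-Lipschitz block gradients and delays of at most $\Delta$ steps, it states that the gradient tends to zero when the proximal parameter satisfies $\gamma>L\sqrt{\Delta(\Delta+1)}$. We prove this theorem by stacking the whole run into two vectors and expanding one square. The argument needs no descent lemma, no splitting of cross terms, and no Lyapunov function. It bounds the steps and the true gradients at once, and requires only $\gamma>L\Delta$. Small changes show that the original theorem holds without any convexity, and that with convexity its threshold can be divided by $\sqrt2$. We make explicit two standard conditions that the original statement leaves implicit, and show that it is false without them.

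**Index Terms**—Block coordinate descent, asynchronous-parallel optimization, block multi-convex, bounded delay, lifted proximal operator machines.

## 1 Introduction

Block coordinate descent (BCD) is a natural method for objectives that are easy to minimize in one block of variables at a time. An example is the lifted proximal operator machine (LPOM) of Li et al. [1], which turns the training of a feed-forward network into a block multi-convex problem. When processors update the blocks without waiting for each other, they work with outdated values. The objective may then increase, and the usual descent argument fails.

Li et al. handle this difficulty by adding a proximal term to each block subproblem. Their guarantee for the resulting asynchronous-parallel method (async-BCD) is [1, Theorem 5]. We take it as the main theorem of [1], since it supports both parallel versions of LPOM, while the other four theorems concern the formulation and the inner solvers.

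This paper contributes the following.

- We give a short, self-contained proof of the theorem, with a weaker condition on $\gamma$ and a stronger conclusion (Theorem 1). Table 1 compares its ingredients with those of existing arguments.
- We remove the convexity hypothesis while keeping the original condition on $\gamma$ (Theorem 2). Keeping convexity instead, we lower the threshold by a factor of $\sqrt2$ (Theorem 3).
- We show by examples that the standing conditions cannot be dropped and that $\gamma$ must grow linearly with $\Delta$.

The proof of the original theorem is complete at the end of Subsection 3.1 and uses nothing from later sections.

**TABLE 1.** Ingredients of convergence proofs under bounded delay.

| Ingredient | Summation [2], [3] | Lyapunov [5], [6] | Theorem 1 |
|---|---|---|---|
| Descent lemma | Yes | Yes | No |
| Splitting of cross terms | Yes | Yes | No |
| Accounting for delays | Double sum | Weighted history | Triangle inequality |
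| Second estimate at the stale point | Yes | Yes | No |

## 2 Related Work

We first fix the setting. Let $F(z)=F(z_1,\dots,z_n)$ be a differentiable function of $n$ blocks, each in a Euclidean space. It is *block multi-convex* if it is convex in each block when the others are fixed.

Step $k=0,1,\dots$ of async-BCD changes a single block $i=i_k$. For each $j\ne i$ it reads a possibly outdated copy $\hat z_j=z_j^{\tau_j(k)}$, where $0\le\tau_j(k)\le k$, and it sets

$$
z_i^{k+1}\in\operatorname*{argmin}_{x}\ F(\hat z_1,\dots,\hat z_{i-1},x,\hat z_{i+1},\dots,\hat z_n)+\frac{\gamma}{2}\|x-z_i^k\|^2. \tag{1}
$$

This is [1, Eq. (38)]. We write $d^k=z_{i_k}^{k+1}-z_{i_k}^k$ for the step, with $d^k=0$ for $k<0$. We write $y^k$ for the argument of $F$ in (1) at $x=z_i^{k+1}$, and call it the *stale point*. It differs from the true point by the steps that were missed:

$$
z^{k+1}-y^k=\sum_{t\in J_k}(z^{t+1}-z^t),\qquad J_k=\{t:\ i_t\ne i_k,\ \tau_{i_t}(k)\le t<k\}. \tag{2}
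$$

This representation of inconsistent reads is standard; see, e.g., [7].

Bertsekas and Tsitsiklis [2, Section 7.5] gave the classical analysis of gradient steps with delays bounded by $\Delta$. For single-block steps of size $1/\gamma$, this line of argument starts from the descent lemma and reaches

$$
F(z^{k+1})-F(z^k)\le-\Big(\gamma-\frac L2\Big)\|d^k\|^2+L\|d^k\|\sum_{s=1}^{\Delta}\|d^{k-s}\|. \tag{3}
$$

One then splits each product by Young's inequality and rearranges a double sum, which gives $d^k\to0$. A second estimate at the stale point turns this into a statement about gradients. Zhou et al. [3] followed this route for proximal gradient steps, and Ubl and Hale [4] for locally chosen step sizes.

Davis [5] and Sun et al. [6] absorbed the delayed terms into a Lyapunov function of the form

$$
F(z^k)+c\sum_{s=1}^{\Delta}(\Delta-s+1)\|d^{k-s}\|^2,
$$

where $c$ is tuned to the delay. However, these results concern linearized steps and do not apply directly to (1). Moreover, (3) leads to $\gamma>L(\Delta+\frac12)$, which is more restrictive than the condition in [1].

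Li et al. prove their theorem in a supplement, which was not available to us. Table 1 therefore compares with the published proofs for the closest methods, some of which also allow nonsmooth terms. Those proofs are elementary as well, and they can be adapted to (1). The simplification here consists in the steps that are no longer needed.

Our argument also draws on three older ideas. Solodov and Svaiter [8] measure the residual of an inexact proximal step relative to the step itself. Inequality (5) below is such a relative error bound, but for the whole run, since it can fail for a single step. Lian et al. [7] expand the squared difference of true and stale gradients in their analysis of asynchronous stochastic gradient descent, together with the descent lemma. Combining a norm bound and an inner product bound on truncated sequences is the input-output method of Zames [9].

## 3 Convergence of Async-BCD

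### 3.1 Proof by Expanding One Square

The first two assumptions are those of [1].

**Assumption 1.** *For every block $i$ and all $z,\bar z$, we have $\|\nabla_iF(z)-\nabla_iF(\bar z)\|\le L\|z-\bar z\|$.*

**Assumption 2.** *There is an integer $\Delta\ge0$ such that $k-\tau_j(k)\le\Delta$ for all $k$ and all $j\ne i_k$.*

Here $L$ is the constant $\max_iL_i$ of [1]. Assumption 2 gives $J_k\subseteq\{k-\Delta,\dots,k-1\}$.

**Assumption 3.** *(a) $F$ is bounded below. (b) For some integer $B$, every block is updated at least once in any $B$ consecutive steps.*

Assumption 3 is not displayed in [1, Theorem 5]. It belongs to the partially asynchronous setting of [2], whose convention [1] adopts, and the theorem is false if either part is omitted (Subsection 5.1). We allow any $B$, unrelated to $\Delta$ and $\gamma$. If $\tau_j(k)$ is read as the time at which the copy was *written*, then Assumption 2 already implies (b) with $B=\Delta+2$. Random block orders are covered in Subsection 3.2.

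**Theorem 1.** *Let $F$ be block multi-convex, let Assumptions 1–3 hold, and let $\gamma>L\Delta$. Then $\sum_k\|\nabla_iF(z^k)\|^2<\infty$ for every block $i$. In particular, $\|\nabla_iF(z^k)\|\to0$.*

*Proof.* Let $g^k=\nabla_{i_k}F(z^{k+1})$ be the true block gradient *after* step $k$. The optimality condition of (1) is $\nabla_{i_k}F(y^k)=-\gamma d^k$. So Assumptions 1 and 2 and (2) give

$$
\|g^k+\gamma d^k\|\le L\|z^{k+1}-y^k\|\le L\big(\|d^{k-1}\|+\dots+\|d^{k-\Delta}\|\big). \tag{4}
$$

Fix $N$ and stack $g=(g^0,\dots,g^{N-1})$ and $d=(d^0,\dots,d^{N-1})$. Each of the $\Delta$ delayed sequences $(\|d^{k-s}\|)_{0\le k<N}$ has Euclidean norm at most $\|d\|$. By the triangle inequality,

$$
\|g+\gamma d\|\le L\Delta\|d\|. \tag{5}
$$

Convexity in block $i_k$ gives $\langle g^k,d^k\rangle\ge F(z^{k+1})-F(z^k)$, and hence $\langle g,d\rangle\ge\inf F-F(z^0)$. Squaring (5) therefore yields

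$$
\|g\|^2+(\gamma^2-L^2\Delta^2)\|d\|^2\le2\gamma\big(F(z^0)-\inf F\big). \tag{6}
$$

Since $N$ is arbitrary, both $(g^k)$ and $(d^k)$ are square summable.

Finally, given $i$ and $k$, choose $t\in[k,k+B)$ with $i_t=i$. Then

$$
\|\nabla_iF(z^k)\|\le\|g^t\|+L\|z^{t+1}-z^k\|\le R_k:=\sum_{s=k}^{k+B-1}\big(\|g^s\|+L\|d^s\|\big). \tag{7}
$$

The sequence $(R_k)$ is a sum of $2B$ square summable sequences, so it is square summable. □

The condition in [1, Theorem 5] is

$$
\frac\gamma2+\frac{L^2}{2\gamma}(\Delta+1)-\frac{L^2}{2\gamma}(\Delta+1)^2>0,\qquad\gamma>0.
$$

It is equivalent to $\gamma>L\sqrt{\Delta(\Delta+1)}$, which implies $\gamma>L\Delta$. So Theorem 1 contains that theorem for every $\Delta\ge0$.

### 3.2 Advantages of the Proof

Two choices account for the savings in Table 1. First, the gradient is evaluated after the step, where convexity bounds the change of $F$ without a remainder. Second, we never estimate the increase of $F$ caused by an individual stale step. The only cross term is $\langle g,d\rangle$, whose lower bound telescopes, so nothing has to be split or charged to earlier steps. The same square supplies $\|g\|^2$, and the stale points never appear again after (4).

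Moreover, (6) holds for every order of the blocks, so random orders need no separate analysis of the delays. Fix $z^0$, and replace Assumption 3(b) by the following condition: given the history up to $z^k$, each block is updated in $[k,k+B)$ with probability at least $p>0$. Inequality (7) holds on that event, so

$$
p\,\mathbb E\|\nabla_iF(z^k)\|^2\le\mathbb E R_k^2 .
$$

By (6), $\sum_kR_k^2$ is bounded by a deterministic constant. Hence $\mathbb E\sum_k\|\nabla_iF(z^k)\|^2<\infty$, and the conclusion of Theorem 1 holds almost surely.

## 4 Strengthening the Theorem

Each result in this section changes one step of the proof above.

### 4.1 Removing Convexity

The mean value theorem can replace the single use of convexity. Subproblem (1) still has a minimizer, because $F$ is continuous and bounded below, and any minimizer may be chosen.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\gamma>L\sqrt{\Delta(\Delta+1)}$. Then the conclusion of Theorem 1 holds, whether or not $F$ is block multi-convex.*

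*Proof.* Suppose first that $\Delta=0$. Then $y^k=z^{k+1}$ and $g^k=-\gamma d^k$. Comparing with $x=z_i^k$ in (1) gives $\frac\gamma2\|d^k\|^2\le F(z^k)-F(z^{k+1})$. So both sequences are square summable, and (7) applies.

Now let $\Delta\ge1$. Redefine $g^k=\nabla_{i_k}F(\xi^k)$, where the mean value theorem provides $\xi^k$ on the segment $[z^k,z^{k+1}]$ with $\langle g^k,d^k\rangle=F(z^{k+1})-F(z^k)$. The vector $\xi^k-z^{k+1}$ is supported in block $i_k$, where $z^{k+1}-y^k$ vanishes. Hence

$$
\|g^k+\gamma d^k\|^2\le L^2\|\xi^k-y^k\|^2\le L^2\big(\|d^k\|^2+\|z^{k+1}-y^k\|^2\big).
$$

As in (4) and (5), we have $\sum_{k<N}\|z^{k+1}-y^k\|^2\le\Delta^2\|d\|^2$. So (6) holds with $\Delta^2+1$ in place of $\Delta^2$. Since $\Delta^2+1\le\Delta(\Delta+1)$, both sequences are again square summable. Finally, (7) holds with $\xi^t$ in place of $z^{t+1}$. □

### 4.2 Reducing the Proximal Parameter

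Steps in different blocks are orthogonal, which Davis [5] used to enlarge step sizes when a block is seldom repeated within a delay window. We combine this with the fact that a block in (1) never misses its own steps. The gain then holds for every order of the blocks.

**Theorem 3.** *Theorem 1 remains true for $\gamma>L\sqrt{\Delta(\Delta+1)/2}$.*

*Proof.* Let $m_j(k)$ be the number of $t\in J_k$ with $i_t=j$. Applying the Cauchy–Schwarz inequality to each block of (2) gives

$$
\|z^{k+1}-y^k\|^2\le\sum_{t\in J_k}m_{i_t}(k)\|d^t\|^2. \tag{8}
$$

Fix $t$, and let $k_1<k_2<\cdots$ be the at most $\Delta$ indices $k$ with $t\in J_k$. The steps $k_1,\dots,k_{r-1}$ are among the $\Delta$ steps preceding $k_r$, and none of them updates block $i_t$. Thus $m_{i_t}(k_r)\le\Delta-r+1$.

When (8) is summed over $k<N$, the coefficient of $\|d^t\|^2$ is therefore at most $\Delta+(\Delta-1)+\dots+1$. By the first inequality in (4), we obtain (5) with $\sqrt{\Delta(\Delta+1)/2}$ in place of $\Delta$. The rest of the proof is unchanged. □

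## 5 Examples

### 5.1 The Role of Assumption 3

The function $F(z)=z_1$ has a constant nonzero gradient, so part (a) cannot be omitted. Part (b) cannot be omitted either, since a block might never be updated. It is not even enough to update every block infinitely often. To see this, we adapt Powell's example [10]. On $\mathbb R^3$ let

$$
F(z)=-(z_1z_2+z_2z_3+z_3z_1)+2\sum_{i=1}^3\max(|z_i|-1,0)^2 .
$$

This function is convex in each coordinate and has a Lipschitz gradient. Also $F\ge-6$, because the first term is at least $-\|z\|^2$ and $2\max(|x|-1,0)^2-x^2\ge-2$.

Take $\Delta=0$ and any $\gamma\ge2$, and put $u_0=u_1=1$ and $u_2=3/4$. We run (1) in phases. Up to a cyclic shift of the coordinates and a global change of sign, both of which preserve $F$, phase $m\ge0$ starts at

$$
(-u_m,\ u_{m+1},\ -u_{m+2}),\qquad\delta_m:=u_{m+1}-u_{m+2}>0.
$$

Inside $[-1,1]^3$, each update of the first coordinate increases it by $\delta_m/\gamma$. Repeat this update for as long as the result stays strictly below $u_{m+2}$, and call the last value $u_{m+3}$. Then $0<\delta_{m+1}\le\delta_m/2$. By induction, all $u_m$ lie in $[1-2\delta_0,1]=[1/2,1]$, so the run stays in the cube and every phase is finite and nonempty.

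A shift and a change of sign turn the final point $(u_{m+3},u_{m+1},-u_{m+2})$ into the starting point of phase $m+1$. Thus every block is updated infinitely often. Yet $\|\nabla F\|\ge u_m+u_{m+2}\ge1$ at the start of every phase.

### 5.2 The Dependence on the Delay

The next example is a variant of the classical divergence of the Jacobi method. Let $F(z)=\frac12(z_1+z_2+z_3+z_4)^2$, so that $L=2$. Run (1) in rounds of $4r$ steps. In each round, every coordinate is updated $r$ times and reads the other coordinates as they were at the start of the round. Assumptions 1–3 hold with $\Delta=4r-1$.

If a round starts at $(a,a,a,a)$, each update of $z_i$ multiplies $z_i+3a$ by $\gamma/(1+\gamma)$. So the round multiplies $a$ by $4(1+1/\gamma)^{-r}-3$. For $0<\gamma\le r$, Bernoulli's inequality shows that this factor is at most $-1$. Starting from $a\ne0$, the gradient therefore fails to tend to zero whenever $\gamma\le L(\Delta+1)/8$. Hence the order $L\Delta$ in Theorems 1–3 is optimal.

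## 6 Conclusion

The convergence of async-BCD follows from two facts about the stacked gradients $g$ and steps $d$. Bounded delay gives $\|g+\gamma d\|\le L\Delta\|d\|$, and block multi-convexity bounds $\langle g,d\rangle$ from below. Expanding the square proves the theorem of Li et al., and the same computation allows either no convexity or a smaller proximal parameter. As in [1], an application to a particular LPOM objective requires Assumption 1 to be checked. We have not determined the best constant in the threshold for $\gamma$.
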